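# Minimum Flow Decomposition with Many Subpath Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an integer flow on a directed acyclic graph and $\ell$ subpaths, we seek a decomposition of the flow into the fewest weighted paths such that each subpath lies on one of them. Williams, Tomescu and Mumey gave an algorithm whose running time contains the term $2^{O(k^2+k\ell)}$, where $k$ is the number of paths. We make the dependence on $\ell$ polynomial for each fixed $k$. For $k\ge3$, our algorithm takes $2^{O(k^2)}(|V|+\lambda+\ell^{k-1})$ time beyond reading the input, where $\lambda$ is the bit length of the largest flow value. Under the Strong Exponential Time Hypothesis, the exponent of $\ell$ is optimal up to an additive constant: for no fixed $k\ge12$ and $\varepsilon>0$ is time $O((|V|+\ell)^{k-9-\varepsilon})$ possible. We also show that the problem is XNLP-hard, and hence W[1]-hard, when parameterized by $k$ alone. In contrast, if a solution with $k$ paths exists, then one with at most $2k-1$ paths can be found in FPT time in $k$ alone.

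**Keywords and phrases** Flow decomposition, subpath constraints, parameterized complexity, SETH

## 1 Introduction

Many different sets of weighted paths can add up to the same flow. To recover the set that produced a given flow, one usually asks for a smallest set that agrees with the available observations. Williams, Tomescu and Mumey [14] formalized the case in which the observations are fragments of the unknown paths. In their *flow decomposition with subpath constraints* (FDSC) problem, each fragment must lie on some path of the decomposition. The version that minimizes the number of paths is called MFDSC. We study how the cost of solving MFDSC grows with the number of fragments.

**Biological setting.** In genome-guided RNA assembly, the network is an acyclic splice graph, the weighted paths are transcripts with their abundances, and the constraints come from reads spanning several exons. A gene with few transcripts can give rise to many distinct reads. It is therefore natural to treat the number $k$ of paths as small while allowing the number $\ell$ of constraints to be large.

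**Related work.** Minimum flow decomposition is NP-hard even without constraints [13], and remains so on graphs of small width [7]. Kloster et al. [10] solve it in $2^{O(k^2)}(|V|+\lambda)$ time, where $\lambda$ is the bit length of the largest flow value.

Williams et al. [14] proved two theorems about subpath constraints. Their Theorem 17 decides feasibility in exponential time. This was improved to polynomial time in the journal version [15], and to linear time by Gibney, Thankachan and Aluru [6]. Their Theorem 19 solves MFDSC in time

$$2^{O(k^2)}|V|+2^{O(k^2+k\ell)}(k+\ell)^{O(1)}\lambda. \tag{1}$$

Dias et al. [4] later gave an integer programming formulation that performs well in practice. We know of no earlier worst-case improvement on (1), and of no result deciding whether MFDSC is FPT in $k$ alone.

**Contributions.** All our results concern integer flows on acyclic graphs. Let $L$ be the total number of edges in the constraints, counted with multiplicity, and let $c\le\ell$ be the largest number of constraints sharing an edge. For $k\ge3$, we solve MFDSC in time

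$$2^{O(k^2)}\bigl(|V|+\lambda+\ell c^{k-2}\bigr)+O(|E|+L) \tag{2}$$

(Theorem 8). Thus the factor $2^{O(k\ell)}$ in (1) drops to at most $\ell^{k-1}$. The term $\ell c^{k-2}$ can also be replaced by $L^{k/2}$ (Corollary 9).

Both exponents are nearly optimal under the Strong Exponential Time Hypothesis (SETH). For fixed $k\ge12$, it rules out exponents below $k-9$ in $|V|+\ell$ and below $(k-9)/2$ in $|V|+L$. Moreover, MFDSC is XNLP-hard in $k$, so it is not FPT in $k$ unless FPT = W[1] (Theorem 17). These lower bounds hold on chains of triangles with flow values $O(k^2)$.

Finally, if $k$ paths suffice, a solution with at most $2k-1$ paths can be found in $2^{O(k^2)}(|V|+\lambda)$ time plus polynomial time (Theorem 12).

## 2 Preliminaries

▶ **Definition 1.** A *flow network* $G=(V,E,f)$ is a directed acyclic graph in which every vertex lies on a path from a source $s$ to a sink $t\ne s$, together with a function $f:E\to\mathbb Z_{>0}$ that is conserved at all other vertices. A *decomposition* of size $p$ consists of $s$-$t$ paths $P_1,\dots,P_p$ and positive integers $w_1,\dots,w_p$ with $\sum_{j:e\in P_j}w_j=f(e)$ for every edge $e$.

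Requiring positive flow loses nothing. Edges of flow zero can be deleted, and a constraint that uses one cannot be satisfied. We allow repeated paths, since merging them only makes a decomposition smaller.

▶ **Definition 2.** An *instance* $(G,\mathcal R)$ consists of a flow network and a set $\mathcal R$ of $\ell$ paths, called *constraints*. Each has at least one edge, and none is contained in another. A *solution* is a decomposition in which every constraint is a subpath of some $P_j$.

▶ **Problem 3** (MFDSC). Given an instance and an integer $k$, find a solution of minimum size, or report that no solution has size at most $k$.

If no bound $k$ is supplied, one can test feasibility [6] and then try increasing values of $k$.

We count arithmetic operations at unit cost. As in [10, 14], we use the fact that an integer linear program with $p$ variables and encoding length $\Lambda$ can be solved with $O(p^{2.5p+o(p)}\Lambda)$ arithmetic operations [5, 9].

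SETH [8] implies that, for every $\eta>0$, satisfiability of a CNF formula $\varphi$ with $\nu$ variables cannot be decided in $2^{(1-\eta)\nu}|\varphi|^{O(1)}$ time. A problem that is XNLP-hard under parameterized logspace reductions is W[$t$]-hard for every $t$ [3].

## 3 Algorithms

### 3.1 Weights and configurations

This subsection adapts the approach of Kloster et al. [10]. Let $v_1=s,\dots,v_n=t$ be a topological order. For $1\le i<n$, let the *cut* $E_i$ consist of the edges $(v_a,v_b)$ with $a\le i<b$. A path $P$ from $v_a$ to $v_b$ has exactly one edge $P[i]\in E_i$ for each $i$ in its *span* $\{a,\dots,b-1\}$.

If some cut has more than $k$ edges, or $f$ takes more than $2^k$ values, then $k$ paths cannot suffice and we reject. We assume from now on that neither happens. In particular, $|E|\le kn$.

▶ **Lemma 4.** *For $p\le k$, we can compute in $2^{O(k^2)}(n+\lambda)$ time a list $\mathcal W_p$ of $2^{O(k^2)}$ positive integer vectors with the following property. If paths $P_1,\dots,P_p$ decompose $f$ with some weights, then the same paths do so with a weight vector from $\mathcal W_p$.*

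**Proof.** There are at most $4^k$ equations $\sum_{j\in S}w_j=a$ with $S\subseteq\{1,\dots,p\}$ and $a$ a value of $f$. For each set of at most $p$ such equations, find a positive integer solution by integer programming, if one exists, and add it to the list.

Given a decomposition, choose a maximal subset of its edge equations with linearly independent left sides. This subset has at most $p$ members and a positive integer solution, so some listed vector satisfies it. The full system is consistent, so the chosen equations imply all the others. ◀

Fix $w\in\mathcal W_p$. A *configuration* at cut $i$ is a map $\gamma:\{1,\dots,p\}\to E_i$ such that $\sum_{j:\gamma(j)=e}w_j=f(e)$ for all $e\in E_i$. Each cut has at most $k^k$ configurations.

A configuration $\gamma'$ at cut $i+1$ *follows* $\gamma$ if, for each $j$, either $\gamma'(j)=\gamma(j)$, or $\gamma(j)$ enters $v_{i+1}$ and $\gamma'(j)$ leaves it. Every configuration at cut 1 follows a dummy configuration $\gamma_0$.

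Every edge belongs to some cut. Hence decompositions with weights $w$ correspond exactly to sequences $\gamma_0,\gamma_1,\dots,\gamma_{n-1}$ in which each term follows the previous one, through $P_j[i]=\gamma_i(j)$.

### 3.2 Constraints as words

We avoid recording which constraints each path has satisfied. It will suffice to record the longest partial match of each path, and to update it only where a constraint begins or ends.

Split $\{1,\dots,n-1\}$ just before and just after the span of every constraint. This gives intervals $I_1,\dots,I_q$, called *blocks*, with $q\le2\ell+1$. A constraint $R$ is *active* in block $b$ if its span contains $I_b$. Its *route* there is the sequence $(R[i])_{i\in I_b}$.

At most $kc$ constraints are active in a block. Different routes in one block require different solution paths, so we reject if a block has more than $k$ routes. Otherwise, we number its routes starting from 1.

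Encode $R$ as a word $\widehat R$ with one letter $(b,\rho)$ for each block $b$ in which it is active, in order, where $\rho$ is the number of its route. A *description* of an $s$-$t$ path $P$ is a word $(1,\rho_1)\cdots(q,\rho_q)$ such that, for each $b$, either $\rho_b=0$ or $P$ agrees with route $\rho_b$ on $I_b$.

If $\widehat R$ occurs as a contiguous subword of a description of $P$, then $P$ contains $R$. Conversely, the description that uses a nonzero number whenever possible contains $\widehat R$ for every constraint $R$ on $P$.

We recognize these words with the Aho–Corasick automaton [1]. Let $Z_b$ consist of the empty word $\epsilon$ and all prefixes of words $\widehat R$ whose last letter belongs to block $b$. Then $|Z_b|\le kc+1$. Put $Z_0=\{\epsilon\}$, and define two maps.

- For nonempty $z\in Z_b$, let $\pi(z)$ be its longest proper suffix in $Z_b$.
- For $z\in Z_{b-1}$ and $0\le\rho\le k$, let $\delta_b(z,\rho)$ be the longest suffix of $z\,(b,\rho)$ in $Z_b$.

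▶ **Lemma 5.** *The routes, the sets $Z_b$ and the maps $\pi,\delta_b$ can be computed in $O(|E|+L+k^2(n+\ell c))$ time.*

**Proof.** Sweep the cuts, keeping a pointer to the current edge of each active constraint. At the start of a block, group the active constraints by this edge. On passing a vertex within the block, split the groups entering that vertex according to their next edges. Reject if more than $k$ groups arise. The groups at the end of the block are its routes. A constraint is handled once per edge and once per block in which it is active, for a total of $O(L+kcq)$ steps. Maintaining the groups and tabulating one representative of each route takes $O(k^2n)$ further time.

The words $\widehat R$ have total length at most $kcq$, and their trie represents the sets $Z_b$. Deleting the last letter of a nonempty word of $Z_b$ gives a word of $Z_{b-1}$. This yields the following recurrences.

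- If $z(b,\rho)\in Z_b$, then $\delta_b(z,\rho)=z(b,\rho)$ and $\pi(z(b,\rho))=\delta_b(\pi(z),\rho)$.
- Otherwise, $\delta_b(z,\rho)=\delta_b(\pi(z),\rho)$.

Here $\delta_b(\pi(z),\rho)$ is read as $\epsilon$ when $z=\epsilon$. With memoization, each of the $O(kq(kc+1))$ entries takes constant time. ◀

The map $\pi$ makes $Z_b$ a tree rooted at $\epsilon$, in which the ancestors of a word are its suffixes in $Z_b$. Call a tuple of words from $Z_b$ *complete* if it contains every leaf of this tree. If $Z_b=\{\epsilon\}$, we regard $\epsilon$ as a leaf.

For a description $u$, let $z_b(u)$ be the longest suffix of its first $b$ letters that belongs to $Z_b$. The observation about deleting the last letter gives

$$z_b(u)=\delta_b(z_{b-1}(u),\rho_b). \tag{3}$$

▶ **Lemma 6.** *Let $u_1,\dots,u_p$ be descriptions. Every word $\widehat R$ occurs in some $u_j$ if and only if $(z_b(u_1),\dots,z_b(u_p))$ is complete for every $b$.*

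**Proof.** (→) A nonempty leaf $z$ of $Z_b$ is a prefix of some $\widehat R$. Thus it occurs in some $u_j$, necessarily ending at position $b$. It is then a suffix of $z_b(u_j)$, and equals $z_b(u_j)$ because it is a leaf. If $\epsilon$ is a leaf, every tuple is complete.

(←) Let $b$ be the last block in which $R$ is active. Then $\widehat R\in Z_b$, so $\widehat R$ is a suffix of some leaf. That leaf equals some $z_b(u_j)$. ◀

### 3.3 An exact algorithm for MFDSC

Fix $w\in\mathcal W_p$. A *crossing* of block $b$ is a triple $(\gamma,\boldsymbol\rho,\gamma')$, with $\boldsymbol\rho=(\rho_1,\dots,\rho_p)\in\{0,\dots,k\}^p$, satisfying two conditions.

- $\gamma$ is a configuration at the cut just before $I_b$ (the dummy if $b=1$), and $\gamma'$ is a configuration at the last cut of $I_b$.
- Some sequence of configurations, each following the previous one, leads from $\gamma$ to $\gamma'$ so that path $j$ agrees with route $\rho_j$ on $I_b$ whenever $\rho_j\ne0$.

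▶ **Lemma 7.** *For fixed $w$, the crossings of all blocks can be computed in $k^{O(k)}n$ time. Each block has $k^{O(k)}$ crossings.*

**Proof.** For each pair $(\gamma,\boldsymbol\rho)$, sweep through the block and maintain the reachable configurations that agree with the specified routes. There are $k^{O(k)}$ pairs and at most $k^k$ configurations per cut. The block lengths sum to $n-1$. ◀

▶ **Theorem 8.** *For $k\ge3$, MFDSC can be solved deterministically in time*
$$2^{O(k^2)}\bigl(|V|+\lambda+\ell c^{k-2}\bigr)+O(|E|+L).$$

**Proof.** One path suffices exactly when $G$ is a path. Otherwise, apply Lemma 5 once. For $p=2,\dots,k$ in order and each $w\in\mathcal W_p$, run the following dynamic program, stopping at the first success.

A *state* after block $b$ is a tuple $(\gamma,z_1,\dots,z_p)$, where $\gamma$ is a configuration at the last cut of $I_b$ and $(z_1,\dots,z_p)$ is a complete tuple from $Z_b$. The initial state is $(\gamma_0,\epsilon,\dots,\epsilon)$. A crossing $(\gamma,\boldsymbol\rho,\gamma')$ of block $b$ takes a state $(\gamma,z_1,\dots,z_p)$ after block $b-1$ to

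$$(\gamma',\delta_b(z_1,\rho_1),\dots,\delta_b(z_p,\rho_p)),$$

provided that the new tuple is complete. Sequences of matching crossings describe exactly the decompositions with weights $w$, together with descriptions of their paths. By (3) and Lemma 6, a state after block $q$ is reachable if and only if there is a solution with weights $w$.

We keep only some of the reachable states. Say that $(\gamma,z'_1,\dots,z'_p)$ *dominates* $(\gamma,z_1,\dots,z_p)$ if each $z_j$ is a suffix of $z'_j$. By the definition of $\delta_b$, applying the same crossing to both preserves domination. A tuple dominating a complete tuple is also complete. We may therefore discard any state that is dominated by a retained one.

Give each state a *key* consisting of $\gamma$, two distinct indices $i,i'$, and the $p-2$ words at the other indices. The indices are chosen as follows.

- If $Z_b$ has at least two leaves, fix two of them for this block. Let $i$ and $i'$ be the first positions at which they occur in the state. The key determines the state.
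- If $Z_b$ has one leaf, let $i$ be its first position and let $i'$ be the least index other than $i$. States with the same key differ only in $z_{i'}$. Since $Z_b$ is totally ordered by the suffix relation, the state with the longest $z_{i'}$ dominates the others.

In both cases one state per key suffices. We store these states in an array of size at most $k^{k+2}(kc+1)^{k-2}$. By Lemma 7, each state is processed in $k^{O(k)}$ time. Thus one weight vector costs $k^{O(k)}(n+\ell c^{k-2})$ time. A solution is recovered by following back pointers and repeating one sweep per block.

By Lemma 4, the first successful $p$ is the minimum, and only $2^{O(k^2)}$ weight vectors are tried. Since $k\ge3$, the cost of Lemma 5 is within the stated bound. ◀

▶ **Corollary 9.** *In Theorem 8, the term $\ell c^{k-2}$ can be replaced by any of $\ell^{k-1}$, $L^{k/2}$ and $\ell\Delta^{k-2}$, where $\Delta$ is the largest number of edges in a constraint.*

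**Proof.** The first bound follows from $c\le\ell$. For the others, suppose that a solution of size at most $k$ exists, and let $e$ lie on $c$ constraints. Some $a\ge c/k$ of these lie on one solution path. As none contains another, they can be ordered so that both their first edges and their last edges strictly advance along the path. The $i$th has at least $a-i$ edges before $e$ and at least $i-1$ edges after $e$. Each therefore has at least $a$ edges, which gives $a\le\Delta$ and $a^2\le L$.

We may thus reject unless $c\le k\min(\Delta,\sqrt L)$. The claim follows because $\ell\le L$ and $k^{k-2}=2^{O(k^2)}$. ◀

### 3.4 An FPT approximation for MFDSC

To remove the factor $c^{k-2}$, we replace the constraints by lower bounds on the number of paths through each edge. These bounds come from greedily merging constraints with long overlaps, in the spirit of the feasibility algorithms [6, 15]. The exchange argument below is the classical one for greedy overlap merging (see [2]). We include it because we need it for all edges simultaneously.

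For distinct constraints $R,R'$, write $R\prec R'$ if some suffix of $R$ with at least one edge is a prefix of $R'$. Since $G$ is acyclic, this overlap is the set $R\cap R'$ of their common edges. A *linking* is a set of pairs $(R,R')$ with $R\prec R'$, in which each constraint occurs at most once in each coordinate.

A linking $\mathcal M$ partitions $\mathcal R$ into chains, and the union of each chain is a path. The members of a chain that contain a given edge are consecutive. Hence the number of these unions that contain $e$ is

$$d_{\mathcal M}(e)=|\{R\in\mathcal R:e\in R\}|-|\{(R,R')\in\mathcal M:e\in R\cap R'\}|. \tag{4}$$

The *greedy linking* scans all pairs $R\prec R'$ by nonincreasing overlap length, adding each pair if the result is still a linking. Let $d$ be its function (4).

▶ **Lemma 10.** *For every linking $\mathcal M$ and edge $e$, we have $d(e)\le d_{\mathcal M}(e)$.*

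**Proof.** Let $(A,B)$ be the first greedy pair missing from $\mathcal M$, and put $O=A\cap B$. At most two pairs of $\mathcal M$ conflict with it, say $(A,B')$ and $(A',B)$. Neither is an earlier greedy pair or conflicts with one, so their overlaps are no longer than $O$. Thus $A\cap B'$ is a suffix of $O$, and $A'\cap B$ is a prefix of $O$.

If fewer than two conflicting pairs exist, or their overlaps share no edge, replace them by $(A,B)$. By (4), no value of $d_{\mathcal M}$ increases.

Otherwise, the two overlaps have union $O$ and a nonempty intersection $O'$. This intersection is a suffix of $A'$ and a prefix of $B'$. Also $A'\ne B'$, since $A'$ starts before $O$ and $B'$ starts within it. So $A'\prec B'$, with overlap $O'$. Replace the two pairs by $(A,B)$ and $(A',B')$. Every edge lies in as many overlaps as before.

Repeating this step gives a linking that contains the greedy linking. By maximality of the latter, the two are equal. ◀

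▶ **Lemma 11.** *(a) Every solution has at least $d(e)$ paths through each edge $e$.*

*(b) Suppose that at least $d(e)$ of the $s$-$t$ paths $P_1,\dots,P_p$ use each edge $e$. In polynomial time we can find $s$-$t$ paths $Q_1,\dots,Q_p$ that use every edge as often as $P_1,\dots,P_p$ do, and such that every constraint lies on some $Q_j$.*

**Proof.** (a) Assign each constraint to one solution path containing it. Along each path, order the assigned constraints by their first edges, and link consecutive ones if they share an edge. The chain unions on one path are edge-disjoint. The resulting linking $\mathcal M$ thus has $d_{\mathcal M}(e)$ at most the number of solution paths through $e$. Now apply Lemma 10.

(b) We use the bridge edges of [14, Lemmas 7 and 8]. Start with the flow that sends one unit along each $P_j$. For each chain union of the greedy linking, subtract one unit along the union and add a new edge of flow one between its endpoints. The result is a nonnegative acyclic integer flow of value $p$. Decompose it into $p$ unit paths, and expand each new edge into the union it represents. ◀

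▶ **Theorem 12.** *Given an instance and $k\ge1$, we can find a solution of size at most $2k-1$, or correctly report that none has size at most $k$, in $2^{O(k^2)}(|V|+\lambda)+(|E|+L)^{O(1)}$ time.*

**Proof.** Compute $d$. For each $p\le k$ and $w\in\mathcal W_p$, search for a sequence of configurations as in Section 3.1, allowing only those that send at least $d(e)$ indices to each edge $e$ of their cut. This takes $k^{O(k)}n$ time per vector. By Lemmas 4 and 11(a), some search succeeds if a solution of size at most $k$ exists.

Let $P_1,\dots,P_p$ and $w$ be the result, and let $Q_1,\dots,Q_p$ be given by Lemma 11(b). Put $\mu=\min_jw_j$. Identifying paths with their edge indicator vectors, we have

$$f=\sum_{j=1}^p\mu Q_j+\sum_{j=1}^p(w_j-\mu)P_j.$$

The paths $Q_j$ satisfy all constraints, and at least one coefficient in the second sum is zero. ◀

## 4 Lower bounds

We now show that $r+8$ paths can simulate a machine with $r$ registers of arbitrary range. The machine is modeled on the non-decreasing counter machines of Bodlaender, Groenland, Nederlof and Swennenhuis [3].

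▶ **Definition 13** (Register program). An *$r$-register program* is a sequence of $J$ nonempty lists, where $J$ is a positive multiple of $r$. The lists are grouped into consecutive *rounds* of $r$ lists, one for each register. List $j$ consists of *moves*

$$(x_{j,g},y_{j,g},\beta_{j,g})\in\mathbb Z\times\mathbb Z\times\{0,1\},\qquad g=1,\dots,K_j.$$

The three entries are the *input*, *output* and *bit* of the move. Within each list, both the inputs and the outputs are nondecreasing. The *size* of the program is $\sigma=\sum_jK_j$.

A *run* chooses a move $g_j$ from each list so that the moves in each round have the same bit, and $y_{j,g_j}\le x_{j+r,g_{j+r}}$ for $1\le j\le J-r$.

Thus the value of a register may increase between rounds, but may not decrease.

### 4.1 Register programs reduce to MFDSC

A *chain of triangles* has vertices $u_0,u_1,\dots$, with $u_{i-1}$ joined to $u_i$ by a *direct* edge and by a *detour* of two edges through a private vertex. We specify a flow by its total value and the flow on each detour. We specify a constraint by a binary *pattern* on consecutive triangles, with 1 for the detour and 0 for the direct edge.

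In the construction, $r+2$ heavy paths take turns using the detours. The position at which one of them hands over to the next represents a move. Long constraints made of direct edges enforce the inequalities between handovers that are $r$ turns apart.

**Weights.** Put $M=r+2$ and $k=M+6=r+8$. We name $k$ paths and give them the following weights. Indices of heavy paths are taken modulo $M$.

| Kind | Paths | Weights |
|---|---|---|
| heavy | $H_i$ for $0\le i<M$ | $11(2M+i)$ |
| padding | $A,\ A'$ | $11,\ 11M$ |
| control | $C_0,\ D_0,\ C_1,\ D_1$ | $1,\ 4,\ 2,\ 3$ |

The six padding and control paths are called *light*. The flow value is the sum of all $k$ weights, which is $O(k^2)$.

The chain begins with $k$ triangles whose detours carry these $k$ weights. On them we place the $k$ patterns that have exactly one 1. No path contains two of these constraints. A solution with at most $k$ paths therefore has exactly one path for each pattern. That path is alone on the corresponding detour, so it has the prescribed weight.

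On the rest of the chain, such a decomposition is described by the *detour set* of each triangle, that is, the set of paths taking its detour. These sets can be chosen independently, subject only to having the correct total weights.

For an integer $j$, let $\bar\jmath\in\{1,\dots,M\}$ be congruent to $j$ modulo $M$. Put $W_j=11(2M+\bar\jmath)$ and

$$Y_j^-=\{H_{j-1},A\},\qquad 
Y_j^+=\begin{cases}\{H_j\}&\text{if }\bar\jmath<M,\\ \{H_j,A'\}&\text{if }\bar\jmath=M.\end{cases}$$

These two sets are disjoint.

▶ **Lemma 14.** *Let $Y$ range over $\{Y_j^-,Y_j^+\}$.*

*(a) The sets of weight $W_j+5$ are exactly the sets $Y\cup\{C_\beta,D_\beta\}$ with $\beta\in\{0,1\}$.*

*(b) For $\beta\in\{0,1\}$, the sets of weight $W_j+1+\beta$ are exactly the sets $Y\cup\{C_\beta\}$.*

*(c) The only set of weight $11(M+1)+10$ is the set of all light paths.*

**Proof.** The control weights sum to 10, and all other weights are multiples of 11. The residue modulo 11 therefore determines the weight of the control part, and the listed control parts are the only possibilities.

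Divide the remaining weights by 11. The padding paths contribute $0$, $1$, $M$ or $M+1$, and each heavy path contributes at least $2M>M+1$. This proves (c). A set of total weight $2M+\bar\jmath\le3M$ must contain exactly one heavy path $H_i$, with padding $\bar\jmath-i$. Padding 1 gives $Y_j^-$. Padding 0 is possible exactly when $\bar\jmath<M$, and padding $M$ exactly when $\bar\jmath=M$. Both give $Y_j^+$. Padding $M+1$ is impossible. ◀

**Windows.** For list $j$, create a *window* consisting of the triangles

$$S_{j,0},\ T_{j,1},\ S_{j,1},\ \dots,\ T_{j,K_j},\ S_{j,K_j}.$$

The detour of $S_{j,g}$ carries $W_j+5$, and that of $T_{j,g}$ carries $W_j+1+\beta_{j,g}$. Add dummy windows $0$ and $J+1$, with $K_0=K_{J+1}=0$. Append the windows to the chain in order. Between windows $j$ and $j+1$, insert a triangle $X_j$ whose detour carries $11(M+1)+10$. All direct edges then have positive flow.

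Call a triangle of window $j$ *early* if its detour set contains $Y_j^-$, and *late* if it contains $Y_j^+$. We refer to this as its *phase*. By Lemma 14(a), each triangle $S_{j,g}$ also has a *bit* $\beta$.

**Constraints.** We add three families of constraints.

1. For $1\le j\le J$ and $1\le g\le K_j$, place the patterns 111 and 101 on $S_{j,g-1},T_{j,g},S_{j,g}$.
2. For $0\le j\le J$, place 101 on $S_{j,K_j},X_j,S_{j+1,0}$. If $j$ and $j+1$ are lists of the same round, place 111 there as well.
3. For $1\le j\le J-r$ and $1\le g\le K_j$, let $\theta_j(g)$ be the number of moves in list $j+r$ whose input is less than $y_{j,g}$. Place the all-zero pattern on the triangles from $S_{j,g-1}$ to $S_{j+r,\theta_j(g)}$, inclusive.

One constraint contains another only if both belong to family 3 and have the same $j$ and the same value of $\theta_j$. In that case we output only the longest, as Definition 2 requires. This does not change the solutions, so we argue with all the constraints.

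▶ **Lemma 15.** *The instance has $O(\sigma)$ vertices and constraints and can be constructed in $O(\sigma^2)$ time. It has a solution with at most $r+8$ paths if and only if the program has a run.*

**Proof.** The size and time bounds follow from the construction and from $r\le J\le\sigma$.

(→) Consider a solution with at most $k$ paths. As shown above, its paths have the prescribed weights.

By Lemma 14(c), every light path takes the detour of $X_j$. The pattern 101 in family 2 must therefore be satisfied by a heavy path. Since $M\ge3$, this path lies in

$$\{H_{j-1},H_j\}\cap\{H_j,H_{j+1}\}=\{H_j\}.$$

Hence each window $1\le j\le J$ begins with an early triangle and ends with a late one. Let $g_j\ge1$ be the least $g$ for which $S_{j,g}$ is late. We show that these choices form a run.

First, all triangles $S_{j,g}$ of one window have the same bit. Suppose that $S_{j,g-1}$ and $S_{j,g}$ have different bits. Then no control path takes both detours. Since $Y_j^-$ and $Y_j^+$ are disjoint, the pattern 111 forces $S_{j,g-1}$, $T_{j,g}$ and $S_{j,g}$ to have the same phase. But then no path satisfies 101.

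Second, consecutive windows of one round have the same bit. The pattern 111 in family 2 is satisfied by a light path. It is not a padding path, because $Y_j^+\cap Y_{j+1}^-=\{H_j\}$. So it is a control path, and the two bits agree.

Third, the bit of window $j$ is $\beta_{j,g_j}$. The triangles $S_{j,g_j-1}$ and $S_{j,g_j}$ have different phases, so the pattern 111 on them is satisfied by a control path. The only control path on the detour of $T_{j,g_j}$ is $C_{\beta_{j,g_j}}$. Thus the chosen moves in each round have the same bit.

Finally, consider the constraint of family 3 for $(j,g_j)$. It uses the direct edge of $X_j$, which excludes all light paths. It uses the direct edge of the early triangle $S_{j,g_j-1}$, which excludes $H_{j-1}$. It also uses the direct edges of the last triangles of windows $j,\dots,j+r-1$, which excludes $H_j,\dots,H_{j+r-1}$. The only remaining path is $H_{j+r}$.

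Consequently, $S_{j+r,0},\dots,S_{j+r,\theta_j(g_j)}$ are all early, and $g_{j+r}>\theta_j(g_j)$. As the inputs of list $j+r$ are nondecreasing, this gives $x_{j+r,g_{j+r}}\ge y_{j,g_j}$.

(←) Given a run, route the $k$ paths through the initial triangles according to their patterns. Make $S_{j,g}$ and $T_{j,g}$ early for $g<g_j$ and late for $g\ge g_j$. Give every $S_{j,g}$ the bit $\beta=\beta_{j,g_j}$. Make window 0 late and window $J+1$ early, with arbitrary bits. Send all light paths through the detour of each $X_j$. By Lemma 14, this defines a decomposition.

In family 1, the path $D_\beta$ satisfies 101. The pattern 111 is satisfied by $H_{j-1}$ if $g<g_j$, by $C_\beta$ if $g=g_j$, and by $H_j$ if $g>g_j$. In family 2, the path $H_j$ satisfies 101, and $D_\beta$ satisfies 111 whenever it is present.

Now consider the constraint of family 3 for $(j,g)$. Within windows $j,\dots,j+r$ and the triangles between them, $H_{j-1}$ takes only the early detours of window $j$, and $H_{j+r}$ takes only the late detours of window $j+r$. If $g>g_j$, the constraint starts at a late triangle, so $H_{j-1}$ satisfies it. If $g\le g_j$, then

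$$y_{j,g}\le y_{j,g_j}\le x_{j+r,g_{j+r}}.$$

Hence $\theta_j(g)<g_{j+r}$. The constraint ends at an early triangle, so $H_{j+r}$ satisfies it. ◀

### 4.2 Satisfiability reduces to register programs

We split the variables into $m$ groups, as in Pătraşcu and Williams [11], and store the assignment of each group in one register. One more register prevents the stored values from increasing, by keeping a total constant. This use of a conserved total comes from lower bounds for lossy counter machines [12].

▶ **Lemma 16.** *Fix $m\ge1$. From a CNF formula $\varphi$ with $\nu$ variables we can construct an $(m+1)$-register program that has a run if and only if $\varphi$ is satisfiable. Its size and construction time are $2^{\nu/m}|\varphi|^{O(1)}$.*

**Proof.** Put $h=\lceil\nu/m\rceil$. After adding unused variables, name the variables $\xi_{i,a}$ for $1\le i\le m$ and $0\le a<h$. Number the registers $0,\dots,m$. Bit $a$ of the value $x$ of register $i$, namely $\lfloor x/2^a\rfloor\bmod2$, represents $\xi_{i,a}$.

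All moves below are restricted to integer inputs and outputs of absolute value at most $m2^{h+1}$. A register that is not mentioned in a round has all moves $(x,x,\beta)$. For an integer $\alpha\ne0$, let

$$\mathrm{Add}(\alpha)=\{(x,x+\beta\alpha,\beta):x\in\alpha\mathbb Z,\ \beta\in\{0,1\}\}.$$

The program has five parts.

1. *Start.* There is one round in which every register has only the move $(0,0,0)$.
2. *Load.* For $a=h-1,\dots,0$, and within each $a$ for $i=1,\dots,m$, there is a round in which register $i$ has $\mathrm{Add}(2^a)$ and register 0 has $\mathrm{Add}(-2^{a+1})$.
3. *Check.* Each clause contributes the following rounds, where $z$ ranges over the integers.
   - In an opening round, register 0 has the moves $(2z,2z+1,0)$.
   - There is then one round per literal. If its variable is $\xi_{i,a}$, register $i$ has all moves $(x,x,0)$, and has $(x,x,1)$ whenever bit $a$ of $x$ makes the literal true. Register 0 has all moves $(x,x,0)$ and $(2z+1,2z,1)$.
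   - In a closing round, register 0 has the moves $(2z,2z,0)$.
4. *Unload.* The rounds of part 2 are repeated in reverse order, with the signs of the arguments of $\mathrm{Add}$ reversed.
5. *Finish.* The round of part 1 is repeated.

Sort each list by input and then by output. The outputs are then nondecreasing as well. For $\mathrm{Add}(\alpha)$, this holds because consecutive inputs differ by $|\alpha|$. For register 0 in a literal round, the input-output pairs appear in the order $(2z,2z),(2z+1,2z),(2z+1,2z+1)$. The other lists are immediate. There are $O(mh+|\varphi|)$ rounds and $O(m2^h)$ moves per list, which gives the size and time bounds.

Suppose that $\varphi$ has a satisfying assignment. Use the value of $\xi_{i,a}$ as the bit of its loading and unloading rounds. In each clause, use bit 1 for exactly one true literal and bit 0 for the other rounds. Let no register change between rounds. During the loading and unloading rounds for position $a$, registers $1,\dots,m$ hold multiples of $2^a$, and register 0 holds $-2$ times their sum. All required moves are therefore available, and we obtain a run.

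Conversely, consider any run. For register values $x_0,\dots,x_m$, put

$$\Phi=\lfloor x_0/2\rfloor+x_1+\dots+x_m.$$

Every round has the same value of $\Phi$ on its inputs and on its outputs. Between rounds, no summand decreases. Since $\Phi$ is zero at both the start and the finish, no summand changes between rounds.

In part 3, no summand changes within a round either. Registers $1,\dots,m$ thus represent one fixed assignment throughout this part, and register 0 stays in a fixed set $\{2z,2z+1\}$. For each clause, register 0 leaves the opening round with value $2z+1$ and enters the closing round with value $2z$. This decrease can occur only in a literal round with bit 1. That literal is true under the assignment. ◀

▶ **Theorem 17.** *Consider the problem of deciding whether an instance has a solution with at most $k$ paths, restricted to chains of triangles with flow values $O(k^2)$.*

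*(a) The problem is XNLP-hard when parameterized by $k$.*

*(b) Assume SETH. For every fixed $k\ge12$ and $\varepsilon>0$, it can be solved neither in $O((|V|+\ell)^{k-9-\varepsilon})$ time nor in $O((|V|+L)^{(k-9)/2-\varepsilon})$ time.*

**Proof.** (a) Bodlaender et al. [3] prove that the following problem, *Accepting NNCCM*, is XNLP-complete with parameter $r$. We are given $r$ counters that start at zero, a bound $B$ in unary, and a sequence of checks $(i,i',a,a')$. Before each check, every counter may be increased to any value up to $B$. The check fails if counter $i$ equals $a$ and counter $i'$ equals $a'$. The question is whether all checks can be passed.

We may assume that $B\ge1$ and that there is at least one check. Create one round per check. Give every register the moves $(x,x,\beta)$ for $0\le x\le B$ and $\beta\in\{0,1\}$. Then delete $(a,a,0)$ from register $i$ and $(a',a',1)$ from register $i'$. The round can be executed on given values exactly when those values pass the check.

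Lemma 15 now gives an equivalent instance with $k=r+8$. Each move, flow value and constraint endpoint can be computed by a constant number of nested loops over polynomial ranges, so the reduction uses logarithmic space.

(b) We may assume $\varepsilon\le1/2$. Put $m=k-9\ge3$. Lemmas 15 and 16 turn a formula with $\nu$ variables into an equivalent instance with bound $(m+1)+8=k$. For $\sigma=2^{\nu/m}|\varphi|^{O(1)}$, this instance has $|V|+\ell=O(\sigma)$ and $L=O(\sigma^2)$, and it is built in $O(\sigma^2)$ time. Either of the stated running times would then decide satisfiability in time

$$O(\sigma^2+\sigma^{m-\varepsilon})=2^{(1-\varepsilon/m)\nu}|\varphi|^{O(1)},$$

contradicting SETH. ◀

## 5 Discussion

For fixed $k\ge12$ and bounded flow values, our results determine the complexity of MFDSC under SETH up to an additive constant in the exponent. The best exponent of $|V|+\ell$ lies between $k-9$ and $k-1$. The best exponent of $|V|+L$ lies between $(k-9)/2$ and $k/2$. The hard instances have many long, overlapping constraints. If either the length of the constraints or the number sharing an edge is bounded, Theorem 8 and Corollary 9 give time $2^{O(k^2)}$ times the input size.

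The additive gaps remain open. So does the question of whether an algorithm that is FPT in $k$ alone can achieve a constant approximation ratio below 2. We have not improved the factor $2^{O(k^2)}$ inherited from [10], and we have not evaluated the algorithms on sequencing data.
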